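\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\ind}{\perp\!\!\!\!\perp}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\var}{\operatorname{var}}

\title{One Bridge for All Candidate Instruments:\\ Sharp Thresholds for Selection-Free Mediation Analysis\\ with Separately Observed Discrete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a mediator and an outcome are recorded in different studies, natural effects can be recovered by reweighting shared instrumental variables (IVs) with a bridge function. The bridge depends on which IVs are valid. We ask whether one bridge can serve every plausible valid set at once, when invalid candidates may modify the effect of the mediator arbitrarily. We work under no-interaction and cross-source alignment conditions, with a binary outcome, a $q$-level mediator, and a fixed number $d$ of discrete candidates with full joint support. Suppose that each candidate has $L$ levels and that at least $v$ are valid. For almost every conditional law of the mediator, a single bridge exists, and the natural effects have an estimator that is regular whichever candidates are valid, if and only if $\Pr\{\mathrm{Bin}(d,1/L)\ge v\}\le 1/q$. For many genotypes this asks that about one third be valid. Main-effects probit models with almost any coefficients have the same threshold. For main-effects logit models with individually complete candidates and a nonzero exposure effect, the threshold is exactly the majority rule and the bridge is explicit. We give an estimator that involves no IV selection, and we find the exact order of the variance cost of regularity under weak instruments in the binary logit model.
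\end{abstract}

\section{Introduction}

Mediation analysis splits the effect of an exposure $T$ on an outcome $Y$ into a part that passes through a mediator $M$ and a part that does not (Robins and Greenland, 1992). In genomic applications $M$ and $Y$ often come from different cohorts. Li and Wang (2026) showed that the split can still be identified, even under unmeasured confounding, if both cohorts record IVs for the mediator. Their device is a bridge function: a signed weighting of the IVs under which the exposed reproduce the mediator distribution that would arise without exposure.

The candidate IVs are typically genetic variants, and some of them may affect the outcome directly. Li and Wang allow these invalid candidates to enter the outcome equation in any way, including through interactions with the mediator. They identify the valid set under a majority rule, select it from the data, and build the bridge for the selected set. However, a direct effect of order $n^{-1/2}$ cannot be detected reliably, and it can shift the estimate by as much as a standard error.

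The starting point of this work is their observation that the bridge equation usually has many solutions. Each possible valid set has its own affine space of bridges. If all these spaces share a point, then one weighting is correct whichever candidates are valid, and nothing has to be selected. We call such a point a \emph{universal bridge}, and we ask when it exists.

\subsection{Contribution}

We treat finitely supported variables with all observable cells possible, under the assumptions of Section~\ref{s:id}. We refer to the law of $M$ given the exposure and the candidates as the \emph{first stage}.

Our main result is an exact threshold. Form a random set by including each candidate independently, with probability one over its number of levels. For almost every first stage, a universal bridge exists if and only if this random set satisfies the analyst's validity assumption with probability at most $1/q$, where $q$ is the number of mediator levels (Theorem~\ref{thm:generic}). For almost every first stage, the same inequality decides whether an estimator can be regular whichever candidates are valid (Corollary~\ref{cor:main}). With a binary mediator and 30 three-level genotypes, 11 must be valid, whereas the majority rule asks for 16. Identification alone needs only two.

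Standard regression models form null sets, so we study them separately. The main-effects ordered probit model attains the threshold for almost all coefficients (Theorem~\ref{thm:probit}). The main-effects multinomial logit model behaves differently. If its candidates are individually complete and the exposure affects the mediator, then the majority rule is necessary even for identification, and it is sufficient for a universal bridge in closed form (Theorem~\ref{thm:logit}). For a binary mediator and candidates with at least four levels and generic main effects, the logistic is the only analytic distribution function with positive density for which identification needs a majority (Theorem~\ref{thm:link}).

Finally, under a rank condition on the first stage, we construct a selection-free estimator with a uniform linear expansion (Theorem~\ref{thm:est}). Regularity has a cost. In the binary logit model with instrument effects of size $b$ and up to $k<d/2$ invalid candidates allowed, the smallest asymptotic variance is of order $b^{-(4k+2)}$ when all candidates are in fact valid (Theorem~\ref{thm:weak}).

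\subsection{Related Work}

The majority and plurality rules come from linear IV models (Han, 2008; Kang et al., 2016; Guo et al., 2018), and Mei et al.\ (2026) generalize the majority rule to several treatments. Wald intervals computed after selection need not be uniformly valid (Leeb and P\"otscher, 2005). Kang et al.\ (2022) and Guo (2023) therefore construct intervals of other types for linear models.

The closest work is by Sun et al.\ (2023). They obtain regular estimators when at least a given number of candidates are valid, and the idea of using only moment conditions shared by all possible valid sets is theirs. Their causal effect is one number that the candidates cannot modify. One relevant moment is then enough, and no counting threshold arises. Chen and Cui (2026) treat average treatment effects with invalid IVs under an invariance condition on the effect. In our setting the unknown effect is a function of the invalid candidates. Allowing more of them both removes moments and adds unknowns, and our threshold is the point where the two balance.

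Several tools are borrowed. The connection between regular estimation and the solvability of an adjoint equation goes back to van der Vaart (1991); see Severini and Tripathi (2012) for known IVs. We use the base-packing theorem of Edmonds (1965) to compute a generic rank, as is done in rigidity theory (Whiteley, 1988), and a theorem of Ostrowski (1946) to pass to the probit model. The change of basis in the logit case resembles the degree argument of Smolensky (1987). The equation behind Theorem~\ref{thm:link} is a finite-grid relative of the web problem solved by Graf and Sauer (1924). Miao et al.\ (2016) found a contrast between logit and probit in a missing data problem.

\subsection{Notation and Setup}

The exposure $T$ and the outcome $Y$ are binary, and $M\in\{0,\dots,q-1\}$ with $q\ge2$. The candidate IVs are $Z=(Z_1,\dots,Z_d)$, with values in $\cX=\prod_j\{0,\dots,L_j-1\}$ and $L_j\ge2$. For $J\subseteq\{1,\dots,d\}$, we write $z_J$ and $z_{-J}$ for the coordinates inside and outside $J$, and $L_J=\prod_{j\in J}L_j$. We observe $n$ independent copies of $O=(S,T,Z,SM,(1-S)Y)$. Thus source $S=0$ records the outcome and source $S=1$ records the mediator. Discrete baseline covariates can be handled by stratification and are omitted. Put
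\[
e_{st}(z)=P(S=s,T=t,Z=z),\qquad \pi(z)=P(Z=z\mid S=0),
\]
\[
p_t(m\mid z)=P(M=m\mid T=t,Z=z,S=1),\qquad \mu_t(z)=E[Y\mid T=t,Z=z,S=0].
\]
The first stage is $(p_0,p_1)$, and ``almost every'' refers to Lebesgue measure. We write $\langle f,g\rangle=\sum_{z}f(z)g(z)$, and $\|\cdot\|$ is the Euclidean norm. For a function $h(m,z)$, define
\[
K_th(z)=\sum_m p_t(m\mid z)h(m,z),\qquad \Lambda(h)=\langle\pi,K_0h\rangle .
\]
Our target is $\psi=E[Y(1,M(0))\mid S=0]$. Under the assumptions below, the natural effects in source $0$ are ${\rm NDE}=\psi-\langle\pi,\mu_0\rangle$ and ${\rm NIE}=\langle\pi,\mu_1\rangle-\psi$. All proofs are in the Supplementary Material at the end.

\section{Identification Using a Universal Bridge}\label{s:id}

We use the structural equations $M=f_M(T,Z,U,\varepsilon_M)$ and $Y=f_Y(M,T,Z,U,\varepsilon_Y)$, where $U$ is an unmeasured confounder. Let
\[
g(m,z,u)=E[f_Y(m,1,z,u,\varepsilon_Y)\mid U=u],\qquad r(m,z)=E[g(m,z,U)].
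\]
The first three assumptions are structural versions of those of Li and Wang (2026).

\begin{assumption}[Exogeneity and alignment]\label{a:exo}
$(S,T,Z)\ind(U,\varepsilon_M,\varepsilon_Y)$ and $\varepsilon_M\ind\varepsilon_Y\mid U$.
\end{assumption}
\begin{assumption}[No interaction]
The contrasts $g(m,z,u)-g(m',z,u)$ are free of $u$.
\end{assumption}
\begin{assumption}[Positivity]
All $e_{st}(z)$ and $p_t(m\mid z)$ are positive, and $r$ and $\mu_0$ take values in $(0,1)$.
\end{assumption}

The analyst's knowledge about validity is a nonempty family $\cV$ of nonempty subsets of $\{1,\dots,d\}$, closed under taking supersets. The leading example is $\cV_v=\{J:|J|\ge v\}$, and the majority rule is $v>d/2$.

\begin{assumption}[Some plausible set is valid]\label{a:valid}
For some unknown $J\in\cV$, the function $f_Y(m,1,z,u,\varepsilon)$ does not depend on $z_J$.
\end{assumption}

Exclusion is needed only among the exposed. Our nonexistence results change only the outcome law of the exposed, so they persist if exclusion is imposed in both arms. Let $\cH_J$ be the space of functions $h(m,z)$ that do not depend on $z_J$, and let $\cH_\cV=\sum_{J\in\cV}\cH_J$.

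\begin{lemma}[Parametrization of the model]\label{lem:model}
Under Assumptions \ref{a:exo}--\ref{a:valid}, we have $r\in\bigcup_{J\in\cV}\cH_J$, $\mu_1=K_1r$ and $\psi=\Lambda(r)$. Conversely, every $\eta=(e,p_0,p_1,\mu_0,r)$ that satisfies positivity and has $r\in\bigcup_{J\in\cV}\cH_J$ arises from structural equations satisfying the assumptions.
\end{lemma}

We call this set of parameters $\eta$ the model. We say that $w:\cX\to\mathbb R$ is a \emph{bridge for $J$} if
\begin{equation}\label{eq:bridge}
\sum_{z_J}w(z)\,p_1(m\mid z)=\sum_{z_J}\pi(z)\,p_0(m\mid z)\qquad\text{for all } m \text{ and } z_{-J}.
\end{equation}
This is the equation in Lemma~1 of Li and Wang (2026), with their $w^{10}$ equal to our $w(z)/P(T=1,Z=z\mid S=0)$. A universal bridge is a bridge for every $J\in\cV$. Given $e$ and the first stage, we say that $\psi$ is \emph{identified} if any two points of the model that have these components and the same observed law have the same $\psi$.

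\begin{lemma}[Bridges and identification]\label{lem:dual}\leavevmode
\begin{enumerate}
\item[(i)] A function $w$ is a universal bridge if and only if $\langle w,K_1h\rangle=\Lambda(h)$ for all $h\in\cH_\cV$. In that case $\psi=\langle w,\mu_1\rangle$.
\item[(ii)] A universal bridge exists if and only if $\Lambda(h)=0$ for every $h\in\cH_\cV$ with $K_1h=0$.
\item[(iii)] $\psi$ is identified if and only if every two sets $J,J'\in\cV$ have a common bridge.
\end{enumerate}
\end{lemma}

So identification asks that the spaces of bridges meet in pairs, and a universal bridge asks that they all meet. By (ii), the following condition guarantees a universal bridge for every $p_0$ and $\pi$.

\begin{condition}[Joint completeness]\label{c:joint}
If $h\in\cH_\cV$ and $K_1h=0$, then $h=0$.
\end{condition}

This is a rank condition on $p_1$, so it concerns the mediator source alone. When $\cV$ consists of the supersets of one known set, it is the usual completeness condition.

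\section{Existence of Universal Bridges}

Let $R$ be a random subset of $\{1,\dots,d\}$ that contains each $j$ independently with probability $1/L_j$, and put
\[
\rho(\cV)=\Pr(R\in\cV).
\]

\begin{theorem}[The threshold]\label{thm:generic}\leavevmode
\begin{enumerate}
\item[(i)] If $\rho(\cV)\le1/q$, then Condition~\ref{c:joint} holds for almost every $p_1$.
\item[(ii)] If $\rho(\cV)>1/q$, then Condition~\ref{c:joint} fails for every $p_1$. Moreover, for every $p_1$ and $\pi$, no universal bridge exists for almost every $p_0$.
\end{enumerate}
\end{theorem}

When all $L_j=L$, we have $\rho(\cV_v)=\Pr\{\mathrm{Bin}(d,1/L)\ge v\}$. For fixed $L$ and $q$, the Berry--Esseen theorem shows that the smallest admissible $v$ is
\[
\frac dL+\Phi^{-1}\Big(1-\frac1q\Big)\frac{\sqrt{d(L-1)}}{L}+O(1),
\]
where $\Phi$ is the standard normal distribution function. The required fraction of valid candidates is thus set by their number of levels, and the mediator affects only the second term. If $q=2$ and $L$ divides $d$, the condition is exactly $v>d/L$, because an integer binomial mean is the unique median (Kaas and Buhrman, 1980). Applying the theorem to pairs of sets gives the threshold for identification.

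\begin{corollary}[Identification]\label{cor:id}
Fix $e$. For almost every first stage, $\psi$ is identified if and only if
\[
1/L_J+1/L_{J'}-1/L_{J\cup J'}\le 1/q\qquad\text{for all }J,J'\in\cV .
\]
For $\cV_v$ with all $L_j=L$ and $v\le d/2$, this says $L^v\ge2q$.
\end{corollary}

A first stage drawn at random has interactions of every order among the candidates. The next result shows that a model with only main effects on the link scale can do equally well.

\begin{theorem}[Probit first stage]\label{thm:probit}
Suppose that
\[
P(M\ge m\mid T=t,Z=z,S=1)=\Phi(\alpha_t+\beta^\top z-\tau_m),\qquad m=1,\dots,q-1,
\]
where $\tau_1<\dots<\tau_{q-1}$ and the numbers $\beta^\top z-\tau_m$ are distinct over all $(m,z)$. Then Theorem~\ref{thm:generic} holds with ``almost every $p_t$'' replaced by ``every $\alpha_t$ outside a discrete set'', and Corollary~\ref{cor:id} holds for almost every $(\alpha_0,\alpha_1)$.
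\end{theorem}

The distinctness requirement holds for almost every $(\beta,\tau)$. We next consider the main-effects multinomial logit model,
\begin{equation}\label{eq:logit}
p_t(m\mid z)\propto e^{(t-1)\gamma_m}A_m(z),\qquad A_m(z)=\prod_{j=1}^d a_{jm}(z_j),\qquad a_{jm}>0 .
\end{equation}

\begin{condition}[Individual completeness]\label{c:ind}
For each $j$, the functions $a_{j0},\dots,a_{j,q-1}$ are linearly independent.
\end{condition}

Under \eqref{eq:logit}, this is Condition~2 of Li and Wang (2026). Extend these functions to a basis $a_{j0},\dots,a_{j,L_j-1}$ of the functions of $z_j$, and let $a^*_{j0},\dots,a^*_{j,L_j-1}$ be the dual basis. For $\kappa\in\cX$, put $a_\kappa(z)=\prod_ja_{j\kappa_j}(z_j)$ and $a^*_\kappa(z)=\prod_ja^*_{j\kappa_j}(z_j)$. It helps to read $\kappa$ as a ballot in which candidate $j$ votes for mediator level $\kappa_j$, or abstains if $\kappa_j\ge q$. The ballots won by level $m$ are
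\[
W_m=\big\{\kappa\in\cX:\{j:\kappa_j=m\}\in\cV\big\}.
\]

\begin{theorem}[Logit first stage]\label{thm:logit}
Assume \eqref{eq:logit} and Condition~\ref{c:ind}, and suppose that the $\gamma_m$ are not all equal. The following are equivalent: (a) any two members of $\cV$ intersect; (b) Condition~\ref{c:joint} holds; (c) a universal bridge exists; (d) $\psi$ is identified. When they hold, a universal bridge is
\begin{equation}\label{eq:vote}
w(z)=\Big\{\sum_mA_m(z)\Big\}\sum_m\sum_{\kappa\in W_m}\Big\langle\frac{\pi\,p_0(m\mid\cdot)}{A_m},\,a_\kappa\Big\rangle\,a^*_\kappa(z).
\end{equation}
For $\cV_v$, statement (a) is the majority rule.
\end{theorem}

Formula \eqref{eq:vote} works because no ballot has two winners. Theorems \ref{thm:generic}(ii) and \ref{thm:logit} together show that the majority rule implies $\rho(\cV)\le1/q$ whenever all $L_j\ge q$. Individual completeness forces $L_j\ge q$. Hence, in the discrete case, the conditions under which Li and Wang select IVs make selection unnecessary for almost every first stage.

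\begin{theorem}[Other links do not need a majority]\label{thm:link}
Let $q=2$, $d\ge2$ and all $L_j\ge4$. Suppose that $p_1(1\mid z)=F\{\sum_j\theta_j(z_j)\}$, where $F$ is a real-analytic distribution function on $\mathbb R$ with $F'>0$ that is not logistic for any location and scale. Then, for almost every array $(\theta_j(x))_{j,x}$ and every $p_0$ and $e$, $\psi$ is identified under $\cV_1$. If $d=2$, Condition~\ref{c:joint} also holds under $\cV_1$.
\end{theorem}

By Theorem~\ref{thm:generic}(ii) applied to two singletons, four levels cannot be replaced by three. At the other extreme are first stages that are additive on the mean scale.

\begin{lemma}[Additive first stage]\label{lem:add}
Suppose that some function $\ell(m)$ satisfies $K_1\ell(z)=\sum_jc_j(z_j)$ and $\langle\pi,K_0\ell\rangle\ne\langle\pi,K_1\ell\rangle$. If $\bigcap_{J\in\cV}J=\emptyset$, then no universal bridge exists. If $\cV$ has two disjoint members, then $\psi$ is not identified.
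\end{lemma}

Table~\ref{tab} compares these results for genotypes. Its two sufficiency claims for the linear model follow because $K_1$ is injective on $\cH_{\{j\}}$, and $\cH_J+\cH_{J'}\subseteq\cH_{\{j\}}$ whenever $j\in J\cap J'$.

\begin{table}[h]
\centering
\caption{Necessary and sufficient numbers $v$ of valid candidates, for a binary mediator and $d$ three-level candidates with $d$ a multiple of three. The three regression models have main effects only, with nonzero coefficients for the exposure and for every candidate.}\label{tab}
\begin{tabular}{lcc}
\toprule
First stage & Identification & Universal bridge\\
\midrule
Linear probability & $v>d/2$ & $v=d$\\
Logit & $v>d/2$ & $v>d/2$\\
Probit, almost all coefficients & $v\ge2$ & $v>d/3$\\
Almost every first stage & $v\ge2$ & $v>d/3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Estimation and Asymptotic Properties}

Under Condition~\ref{c:joint}, we can fit $r$ in the linear space $\cH_\cV$ and never decide which $\cH_J$ contains it. Let $\hat e$, $\hat\pi$, $\hat\mu_t$ and $\hat K_t$ be computed from cell frequencies, and define
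\[
\sigma^2(z)=\frac{\mu_1(z)\{1-\mu_1(z)\}}{e_{01}(z)}+\frac{\var\{r(M,z)\mid T=1,Z=z,S=1\}}{e_{11}(z)} .
\]
First minimize $\|\hat\mu_1-\hat K_1h\|$ over $h\in\cH_\cV$, and use the minimizer in place of $r$ to form a plug-in estimate $\hat\sigma^2$. Then set
\[
\hat r=\mathop{\arg\min}_{h\in\cH_\cV}\sum_z\frac{\{\hat\mu_1(z)-\hat K_1h(z)\}^2}{\hat\sigma^2(z)},\qquad \hat\psi=\langle\hat\pi,\hat K_0\hat r\rangle ,
\]
with $\hat\psi=0$ if a step is undefined. Let $w_*$ be the universal bridge that minimizes $\sum_zw(z)^2\sigma^2(z)$, and put
\begin{align*}
D(O)={}&\frac{(1-S)T\,w_*(Z)}{e_{01}(Z)}\{Y-\mu_1(Z)\}-\frac{ST\,w_*(Z)}{e_{11}(Z)}\{r(M,Z)-\mu_1(Z)\}\\
&+\frac{S(1-T)\pi(Z)}{e_{10}(Z)}\{r(M,Z)-K_0r(Z)\}+\frac{1-S}{P(S=0)}\{K_0r(Z)-\psi\}.
\end{align*}
This is the gradient of Li and Wang (2026, Lemma~2), evaluated at a universal bridge.

An estimator $\tilde\psi$ is \emph{regular} at $\eta$ if, for every smooth path $\eta_u$ in the model with $\eta_0=\eta$, the law of $\sqrt n\{\tilde\psi-\psi(\eta_{1/\sqrt n})\}$ under $\eta_{1/\sqrt n}$ converges to a limit that does not depend on the path.

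\begin{theorem}[Selection-free inference]\label{thm:est}
Suppose that Assumptions \ref{a:exo}--\ref{a:valid} and Condition~\ref{c:joint} hold.
\begin{enumerate}
\item[(i)] We have $\hat\psi-\psi=n^{-1}\sum_iD(O_i)+O_P(n^{-1})$, and $\hat\psi$ is regular. Fix $\epsilon>0$. The expansion, and the nominal limiting coverage of the Wald interval for $\psi$ with the delta-method variance, are uniform over all $\eta$ whose observed cell probabilities are at least $\epsilon$ and for which $\|K_1h\|\ge\epsilon\|h\|$ on $\cH_\cV$.
\item[(ii)] If $r$ does not depend on $z$, then no regular asymptotically linear estimator of $\psi$ has asymptotic variance below $\var(D)$.
\end{enumerate}
\end{theorem}

The uniformity requires no lower bound on the direct effects of the invalid candidates. Combining $\hat\psi$ with $\langle\hat\pi,\hat\mu_t\rangle$ gives regular estimators of the NDE and the NIE. The next result is a converse, and it covers estimators that are not asymptotically linear.

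\begin{theorem}[A regular estimator yields a bridge]\label{thm:nec}
Let $\eta$ be in the model, with $r\in\cH_{J^*}$ for some $J^*\in\cV$. If an estimator of $\psi$, the NDE or the NIE is regular at $\eta$, then a single function is a bridge for all $J\in\cV$ with $J\subseteq J^*$. In particular, regularity at a point where $r$ does not depend on $z$ requires a universal bridge. This remains true if $e$ and the first stage are known.
\end{theorem}

Thus the hardest place for regular estimation is near a law at which every candidate is valid, because many different patterns of small direct effects are compatible with the data there.

\begin{corollary}[Threshold for regular estimation]\label{cor:main}
Fix $e$. For almost every first stage, $\psi$ has an estimator that is regular at every point of the model with this $e$ and this first stage if and only if $\rho(\cV)\le1/q$. The same holds in the setting of Theorem~\ref{thm:probit} for almost every $(\alpha_0,\alpha_1)$. In the setting of Theorem~\ref{thm:logit}, such an estimator exists if and only if any two members of $\cV$ intersect. These statements also hold for the NDE and the NIE.
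\end{corollary}

\section{Extension: the cost of regularity under weak instruments}

The results so far do not say how large a universal bridge must be. Genetic effects are often small, so we now let them shrink.

\begin{theorem}[Exact order of the variance]\label{thm:weak}
Let $q=2$ and $\operatorname{logit}p_t(1\mid z)=\alpha_t+b\,\beta^\top z$, with $\alpha_0\ne\alpha_1$ and all $\beta_j\neq0$. Let $\cV=\cV_{d-k}$ with $0\le k<d/2$. Fix $e$, $\mu_0$, and an $r$ that does not depend on $z$. Let $V(b)$ be the smallest asymptotic variance of a regular asymptotically linear estimator of $\psi$. There are constants $0<c<C<\infty$ such that, for all small $b>0$,
\[
c\,b^{-(4k+2)}\le V(b)\le C\,b^{-(4k+2)} .
\]
\end{theorem}

The case $k=0$ gives the familiar order $b^{-2}$. Each further candidate that is allowed to be invalid multiplies the standard error by a factor of order $b^{-2}$. By Theorem~\ref{thm:est}(ii), this cost is shared by all regular asymptotically linear estimators.

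\begin{remark}
Our asymptotics hold $d$, the $L_j$ and $q$ fixed, and $\hat\psi$ needs data in every cell. It is therefore suited to a few strong candidates. Theorems \ref{thm:probit} and \ref{thm:link} give no bound on the size of a bridge, which can be large when the first stage is close to a logit. When no universal bridge exists, or all of them are large, intervals that are not of Wald type may still be useful. We do not treat continuous mediators.
\end{remark}

\appendix
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

Let $\cF_J$ be the space of functions on $\cX$ that do not depend on $z_J$, and let $\cS=\sum_{J\in\cV}\cF_J$. Then $h\in\cH_\cV$ if and only if $h(m,\cdot)\in\cS$ for every $m$.

\section{Proofs of Lemmas \ref{lem:model}--\ref{lem:add}}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
Assumption~\ref{a:valid} gives $r\in\cH_J$. No interaction gives $g(m,z,u)=r(m,z)+c(z,u)$ with $E[c(z,U)]=0$. Let $M_{t,z}=f_M(t,z,U,\varepsilon_M)$. By Assumption~\ref{a:exo}, $M_{t,z}$ has law $p_t(\cdot\mid z)$, and
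\[
E[f_Y(M_{t,z},1,z,U,\varepsilon_Y)]=E[g(M_{t,z},z,U)]=K_tr(z).
\]
For $t=1$ the left side is $\mu_1(z)$. For $t=0$ its average under $\pi$ is $\psi$.

For the converse, take $U$ constant and let $\varepsilon_M,\varepsilon_Y$ be independent uniform variables, independent of $(S,T,Z)\sim e$. Let $f_M$ be the quantile function of $p_t(\cdot\mid z)$. Let $f_Y$ equal $1\{\varepsilon_Y\le r(m,z)\}$ when $t=1$ and $1\{\varepsilon_Y\le\mu_0(z)\}$ when $t=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Equation \eqref{eq:bridge} states that $\langle w,K_1h\rangle=\Lambda(h)$ when $h$ is the indicator of one value of $(m,z_{-J})$. These indicators span $\cH_J$, so (i) follows by linearity and by taking $h=r$. A linear functional factors through a linear map exactly when it vanishes on the kernel, which gives (ii).

For (iii), let $r\in\cH_J$ and $r'\in\cH_{J'}$ give the same $\mu_1$. A common bridge $w$ yields $\Lambda(r)=\langle w,\mu_1\rangle=\Lambda(r')$. Suppose instead that $J$ and $J'$ have no common bridge. Apply (ii) to the family of sets containing $J$ or $J'$. We obtain $h\in\cH_J$ and $h'\in\cH_{J'}$ with $K_1h=K_1h'$ and $\Lambda(h)\ne\Lambda(h')$. For small $\delta>0$, the choices $r=\frac12+\delta h$ and $r'=\frac12+\delta h'$ lie in the model. They give the same observed law, since $Y$ is binary, and different values of $\psi$.
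\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:add}]
The function $h(m,z)=\ell(m)-\sum_jc_j(z_j)$ has $K_1h=0$ and $\Lambda(h)\ne0$. If each $j$ lies outside some $J\in\cV$, then each $c_j(z_j)$ is in $\cH_\cV$, and hence so is $h$. Lemma~\ref{lem:dual}(ii) gives the first claim. If $J\cap J'=\emptyset$, the same reasoning gives $h\in\cH_J+\cH_{J'}$, and Lemma~\ref{lem:dual}(iii) gives the second.
\end{proof}

\section{Proofs of Theorem \ref{thm:generic} and Corollary \ref{cor:id}}\label{s:generic}

We use the following theorem of Edmonds (1965). A matroid on a finite set $\cX$ with rank function $\operatorname{rk}$ has $q$ disjoint bases if and only if
\begin{equation}\label{eq:edmonds}
|\cX\setminus A|\ge q\{\operatorname{rk}(\cX)-\operatorname{rk}(A)\}\qquad\text{for all }A\subseteq\cX .
\end{equation}
As coordinates for $p_t$ we take $x^t_{m,z}=\sum_{m'\ge m}p_t(m'\mid z)$, for $1\le m\le q-1$ and $z\in\cX$.

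\begin{proof}[Proof of Theorem~\ref{thm:generic}]
For each $j$, choose a basis $u_{j0}=1,u_{j1},\dots,u_{j,L_j-1}$ of the functions of $z_j$. The products $\prod_ju_{j\kappa_j}$, $\kappa\in\cX$, form a basis of the functions on $\cX$. Those with $\kappa_J=0$ span $\cF_J$. So those with $\{j:\kappa_j=0\}\in\cV$ span $\cS$. When $\kappa$ is uniform on $\cX$, the set $\{j:\kappa_j=0\}$ has the law of $R$. Therefore
\[
\dim\cS=\rho|\cX|,\qquad \dim\cH_\cV=q\rho|\cX|,\qquad\text{where }\rho=\rho(\cV).
\]

(i) Consider the matroid on $\cX$ represented by the evaluation functionals $f\mapsto f(z)$ on $\cS$. Its rank is $\rho|\cX|$, and a function in $\cS$ that vanishes on a base is zero. View $\cX$ as a product of cyclic groups. Translations preserve each $\cF_J$, so they preserve $\cS$ and map bases to bases. Fix a base $B$ and let $\xi$ be uniform on $\cX$. For any $A\subseteq\cX$,
\[
\operatorname{rk}(A)\ge E|A\cap(B+\xi)|=\rho|A| .
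\]
Hence $q\{\operatorname{rk}(\cX)-\operatorname{rk}(A)\}\le q\rho|\cX\setminus A|\le|\cX\setminus A|$. By \eqref{eq:edmonds}, there are disjoint bases $B_0,\dots,B_{q-1}$.

Take any $p_1$ with $p_1(m\mid z)=1$ for $z\in B_m$. If $h\in\cH_\cV$ and $K_1h=0$, then $h(m,\cdot)$ vanishes on $B_m$ for each $m$, so $h=0$. Thus some maximal minor of the matrix of $K_1$ on $\cH_\cV$ is nonzero at this boundary point. That minor is a polynomial in the $x^1_{m,z}$. It is not the zero polynomial, so it is nonzero almost everywhere.

(ii) Now $\dim\cH_\cV>|\cX|$, so for every $p_1$ some nonzero $h\in\cH_\cV$ has $K_1h=0$. This $h$ depends on $m$, since otherwise $h=K_1h=0$. Therefore
\[
\Lambda(h)=\sum_z\pi(z)\Big[h(0,z)+\sum_{m\ge1}\{h(m,z)-h(m-1,z)\}\,x^0_{m,z}\Big]
\]
is a nonconstant affine function of the $x^0_{m,z}$. Outside its zero set, Lemma~\ref{lem:dual}(ii) rules out a universal bridge.
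\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:id}]
The family of sets containing $J$ or $J'$ has $\rho=1/L_J+1/L_{J'}-1/L_{J\cup J'}$. Apply Theorem~\ref{thm:generic} to each of these finitely many families and use Lemma~\ref{lem:dual}(iii). Existence of a bridge is a rank condition and hence measurable, so Fubini's theorem applies to $(p_0,p_1)$.

For $\cV_v$ with $v\le d/2$, the largest $\rho$ comes from disjoint sets of size $v$. With $y=L^v$, the condition becomes $y^2-2qy+q\ge0$. The roots $q\pm\sqrt{q^2-q}$ lie in $(0,1)$ and $(2q-1,2q)$. For an integer $y\ge2$, the condition is therefore $y\ge2q$.
\end{proof}

\section{Proof of Theorem \ref{thm:probit}}

In both parts of Section~\ref{s:generic}, the exceptional set lies in the zero set of a nonzero polynomial in the $x^t_{m,z}$. Under the probit model, this polynomial becomes an entire function of $\alpha_t$. The next lemma shows that the function is not identically zero. Its zeros are then discrete, which proves the theorem.

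\begin{lemma}[Translates of $\Phi$]
For distinct real $c_1,\dots,c_N$, the functions $x\mapsto\Phi(x+c_i)$ are algebraically independent over $\mathbb C$.
\end{lemma}

\begin{proof}
We use the theorem of Ostrowski (1946). Let $\mathbb K$ be a field of meromorphic functions that contains $\mathbb C$ and is closed under differentiation. If meromorphic functions $y_1,\dots,y_N$ have derivatives in $\mathbb K$ and are algebraically dependent over $\mathbb K$, then $\sum_i\lambda_iy_i\in\mathbb K$ for some complex $\lambda_i$ that are not all zero.

Let $\varphi=\Phi'$. Let $\mathcal E$ be the ring of finite sums $\sum_cu_c(x)e^{-cx}$, with real exponents $c$ and complex polynomials $u_c$. As $x\to-\infty$, a nonzero element of $\mathcal E$ is asymptotic to its term with the largest $c$. Let $\mathbb K$ be the fraction field of $\mathcal E[\varphi]$. It is closed under differentiation and contains $\varphi(x+c_i)=e^{-c_i^2/2}e^{-c_ix}\varphi(x)$. So it suffices to show that no nontrivial combination $y=\sum_i\lambda_i\Phi(x+c_i)$ lies in $\mathbb K$.

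Suppose that one does. Clearing denominators and dividing by a power of $\varphi$ gives an identity of finite sums
\[
\Big(\sum_{l\ge0}Q_l\varphi^l\Big)\frac y\varphi=\sum_{l\in\mathbb Z}P_l\varphi^l,\qquad P_l,Q_l\in\mathcal E,\quad Q_0\ne0 .
\]
In terms of the Mills ratio $\zeta=\Phi/\varphi$,
\[
y(x)/\varphi(x)=\sum_i\lambda_ie^{-c_i^2/2}e^{-c_ix}\zeta(x+c_i).
\]
Since $\zeta(x)\to0$ as $x\to-\infty$, the left side of the identity grows at most exponentially there. Hence $P_l=0$ for $l<0$, and $Q_0y/\varphi-P_0=O(e^{-x^2/4})$.

Let $c$ be the largest $c_i$ with $\lambda_i\ne0$, and let $c'$ be the largest exponent in $Q_0$. Multiply the last relation by $e^{(c+c')x}$. The first term becomes $u(x)\zeta(x+c)$ plus an exponentially small remainder, where $u$ is a nonzero polynomial. This is polynomially bounded, so $P_0$ has no exponent above $c+c'$. Thus, for some polynomial $\tilde u$ and some $\delta>0$,
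\[
u(x)\zeta(x+c)-\tilde u(x)=O(e^{-\delta|x|})\qquad(x\to-\infty).
\]
So $\zeta$ has the same asymptotic power series at $-\infty$ as a rational function, and that series converges for large $|x|$. But the series of $\zeta$ is $\sum_{i\ge0}(-1)^i(2i-1)!!\,|x|^{-2i-1}$, which diverges for every $x$. This is a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:logit}}\label{s:logit}

Put $A=\sum_mA_m$, so that $K_1h=A^{-1}\sum_mA_mh(m,\cdot)$. The $a_{jm}$ with $m<q$ are positive. Hence $A_m\cF_J$ consists of the products of $\prod_{j\in J}a_{jm}(z_j)$ with arbitrary functions of $z_{-J}$. It is spanned by the $a_\kappa$ with $\kappa_j=m$ for all $j\in J$. Summing over $J\in\cV$ gives
\begin{equation}\label{eq:span}
A_m\cS=\operatorname{span}\{a_\kappa:\kappa\in W_m\}.
\end{equation}
Under (a), the sets $W_m$ are disjoint. The $a_\kappa$ are linearly independent, so the sum of the spaces \eqref{eq:span} is direct. This proves (b). Lemma~\ref{lem:dual} gives (b)$\Rightarrow$(c)$\Rightarrow$(d).

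To check \eqref{eq:vote}, fix $m$ and $\kappa\in W_m$. Let $h$ equal $a_\kappa/A_m$ at level $m$ and zero at the other levels. By \eqref{eq:span}, such functions span $\cH_\cV$. We have $K_1h=a_\kappa/A$. Duality and the disjointness of the $W_m$ give
\[
\langle w,K_1h\rangle=\langle\pi\,p_0(m\mid\cdot)/A_m,\,a_\kappa\rangle=\Lambda(h).
\]
We note for later use that, if candidate $j$ belongs to no minimal member of $\cV$, then \eqref{eq:span} and \eqref{eq:vote} remain true with any basis of the functions of $z_j$ in the definition of $a_\kappa$.

It remains to show that (d) implies (a). Let $J,J'\in\cV$ be disjoint, and choose $m,m'$ with $\gamma_m\ne\gamma_{m'}$. Let $\kappa_j=m$ for $j\in J$ and $\kappa_j=m'$ otherwise. Put $h(m,\cdot)=a_\kappa/A_m$ and $h(m',\cdot)=-a_\kappa/A_{m'}$, and set the other levels to zero. The first function depends only on $z_{-J}$ and the second only on $z_J$, so $h\in\cH_J+\cH_{J'}$. Also,
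\[
K_th=\frac{a_\kappa\,\{e^{(t-1)\gamma_m}-e^{(t-1)\gamma_{m'}}\}}{\sum_le^{(t-1)\gamma_l}A_l}.
\]
This vanishes for $t=1$ and has a constant nonzero sign for $t=0$. So $J$ and $J'$ have no common bridge, and $\psi$ is not identified. \qed

\section{Proof of Theorem \ref{thm:link}}

Let $\Sigma=F'''/F'-\frac32(F''/F')^2$ be the Schwarzian derivative. If $\Sigma$ is constant, then $F$ is a M\"obius transform of $x$, $\tan(cx)$ or $e^{cx}$ for some $c>0$. The first has equal limits at $\pm\infty$ and the second is periodic. The third is a distribution function only if it equals $e^{cx}/(e^{cx}+a)$ with $a>0$, which is logistic. Hence $\Sigma'(x_*)\ne0$ for some $x_*$.

Call a function of $(x,y)$ additive if it is a function of $x$ plus a function of $y$. We claim that, for almost every $4\times4$ grid, the only additive functions $A,B$ satisfying
\begin{equation}\label{eq:grid}
A(x,y)+B(x,y)F(x+y)=0\quad\text{on the grid}
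\end{equation}
are $A=B=0$. The coefficients of this linear system are analytic in the eight nodes, so it suffices to find one such grid.

We look for it near $(x_*,0)$, and shift $x$ so that $x_*=0$. Replacing $F$ by a M\"obius transform that is finite near $0$ changes $(A,B)$ by an invertible linear map and leaves $\Sigma$ unchanged. We may therefore assume that $F(s)=s+f_3s^3+f_4s^4+f_5s^5+\cdots$. Then $f_4=\Sigma'(0)/24\ne0$.

By interpolation, write $B=b_0+\sum_{i=1}^3(u_ix^i+v_iy^i)$. Equation \eqref{eq:grid} forces the divided differences of $B(x,y)F(x+y)$ of orders $(a,c)$ to vanish for $1\le a,c\le3$. As the nodes tend to $0$, these linear forms in $(b_0,u,v)$ converge to the Taylor coefficients $E_{ac}$ of $x^ay^c$. Direct expansion gives
\begin{align*}
E_{11}&=u_1+v_1, & E_{22}&=6f_4b_0+3f_3(u_1+v_1),\\
E_{21}&=3f_3b_0+u_2, & E_{32}&=10f_5b_0+6f_4u_1+4f_4v_1+3f_3u_2+f_3v_2,\\
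E_{31}&=4f_4b_0+3f_3u_1+f_3v_1+u_3,
\end{align*}
and $E_{12},E_{13}$ follow by exchanging $u$ and $v$. Suppose that all of these vanish. Then $E_{11}$ and $E_{22}$ give $b_0=0$. Next, $E_{21}$ and $E_{12}$ give $u_2=v_2=0$. Then $E_{32}$ and $E_{11}$ give $u_1=v_1=0$. Finally, $E_{31}$ and $E_{13}$ give $u_3=v_3=0$. The limiting system has full column rank, so the same holds for distinct nodes close to $0$. For such nodes $B=0$, and hence $A=0$. This proves the claim.

Now let $i\ne j$, and let $h\in\cH_{\{i\}}+\cH_{\{j\}}$ satisfy $K_1h=0$. Fix the other coordinates, four levels of $z_i$, and four levels of $z_j$. Then \eqref{eq:grid} holds with $A=h(0,\cdot)$ and $B=h(1,\cdot)-h(0,\cdot)$, where the fixed coordinates are absorbed into the $x$-nodes. The nodes are a surjective linear function of $\theta$, and there are finitely many such subgrids, which cover $\cX$. So for almost every $\theta$, $K_1$ is injective on $\cH_{\{i\}}+\cH_{\{j\}}$ for all $i\neq j$. Every $\cH_J+\cH_{J'}$ with $J,J'\in\cV_1$ lies in one of these spaces, and Lemma~\ref{lem:dual} gives identification. For $d=2$, the space $\cH_{\{1\}}+\cH_{\{2\}}$ is $\cH_{\cV_1}$. \qed

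\section{Proofs of Theorems \ref{thm:est} and \ref{thm:nec} and Corollary \ref{cor:main}}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
(i) Let $\mathcal O$ be the open set of all observed laws, inside the model or not, that have positive cells and satisfy Condition~\ref{c:joint}. The two least squares steps define a smooth function $\Psi$ on $\mathcal O$, and $\hat\psi$ is its value at the empirical law. On the model both steps return $r$, so $\Psi=\psi$ there.

Let $G$ be the map that sends a response vector to the weighted least squares solution in $\cH_\cV$. Then $GK_1$ is the identity on $\cH_\cV$. Define $w$ by $\langle w,f\rangle=\Lambda(Gf)$ for all $f$. By Lemma~\ref{lem:dual}(i), $w$ is a universal bridge. The normal equations show that $\sigma^2w\in K_1\cH_\cV$. Any two universal bridges differ by a vector orthogonal to $K_1\cH_\cV$, so $w=w_*$.

At a point of the model the residual $\mu_1-K_1r$ is zero, so changes in the weights have no first-order effect. Writing dots for directional derivatives,
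\[
\dot\Psi=\langle w_*,\dot\mu_1-\dot K_1r\rangle+\langle\pi,\dot K_0r\rangle+\langle\dot\pi,K_0r\rangle .
\]
Substituting the influence functions of the cell means and of $\hat\pi$ gives $D$. The four terms of $D$ are uncorrelated, so
\begin{equation}\label{eq:var}
\var(D)=\sum_zw_*(z)^2\sigma^2(z)+V_0,
\end{equation}
where $V_0\ge0$ is bounded in terms of $e$ alone.

The two $\epsilon$-bounds define a compact subset of $\mathcal O$. Taylor's theorem therefore gives the expansion uniformly, and the delta-method variance is uniformly consistent. Taking $h=1$ in Lemma~\ref{lem:dual}(i) gives $\sum_zw_*(z)=1$, so \eqref{eq:var} is bounded away from zero. Since $D$ is uniformly bounded, the Berry--Esseen theorem gives uniform asymptotic normality and coverage. Regularity follows from this uniformity and the continuity of $\var(D)$.

(ii) If $r$ does not depend on $z$, then $r+uh$ stays in the model for small $u$ and every $h\in\cH_J$ with $J\in\cV$. The other components of $\eta$ vary freely. So the linear span of the scores contains every direction with $\dot\mu_1-\dot K_1r\in K_1\cH_\cV$. In the direction whose score is $D$,
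\[
\dot\mu_1=\frac{w_*\mu_1(1-\mu_1)}{e_{01}},\qquad \dot K_1r=-\frac{w_*\var\{r(M,z)\mid T=1,Z=z,S=1\}}{e_{11}} .
\]
Their difference is $\sigma^2w_*\in K_1\cH_\cV$, so $D$ lies in the span. By Le Cam's third lemma, the influence function $D'$ of any regular asymptotically linear estimator has the same inner product as $D$ with every score. Thus $D'-D$ is orthogonal to $D$, and $\var(D')\ge\var(D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
The tangent set is a union of subspaces and need not be convex, so we argue directly. Hold $(e,p_0,p_1,\mu_0)$ fixed. The observed laws indexed by $\mu_1\in(0,1)^{\cX}$ form a smooth multinomial family. It is locally asymptotically normal, with central sequence $\Delta_n$ and information matrix $I$. Let $\tilde\psi$ be regular at $\eta$, and put $X_n=\sqrt n(\tilde\psi-\psi)$. Along a subsequence, $(X_n,\Delta_n)$ converges in law under $\eta$ to some $(X,\Delta)$.

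Take $J\in\cV$ with $J\subseteq J^*$, a function $h\in\cH_J$, and $u\in\mathbb R$. Put $f=K_1h$. Since $r\in\cH_J$, the function $r+uh/\sqrt n$ is in the model for large $n$. It changes $\mu_1$ by $uf/\sqrt n$ and $\psi$ by $u\Lambda(h)/\sqrt n$. We compute the limit of $E\arctan X_n$ under this alternative in two ways, by Le Cam's third lemma and by regularity:
\[
E\big[\arctan(X)\exp\{u\langle f,\Delta\rangle-\tfrac12u^2\langle f,If\rangle\}\big]=E\arctan\{X+u\Lambda(h)\}.
\]
The function $\arctan$ and its derivative are bounded, and $\Delta$ is Gaussian. We may therefore differentiate at $u=0$, which gives
\[
\big\langle E[\Delta\arctan X],\,K_1h\big\rangle=\Lambda(h)\,E\big[(1+X^2)^{-1}\big].
\]
Thus $w=E[\Delta\arctan X]/E[(1+X^2)^{-1}]$ is a bridge for $J$, and it does not depend on $J$.

The argument for the NDE is identical. For the NIE, $\Lambda(h)$ is replaced by $\langle\pi,K_1h\rangle-\Lambda(h)$, and the bridge is $\pi-w$.
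\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Under Condition~\ref{c:joint}, Theorem~\ref{thm:est}(i) supplies the estimator. Without a universal bridge, Theorem~\ref{thm:nec} rules out regularity at $r=1/2$. Theorems \ref{thm:generic}--\ref{thm:logit} and Fubini's theorem show that one of these two cases holds, according to the stated criterion.
\end{proof}

\section{Proof of Theorem \ref{thm:weak}}

Condition~\ref{c:joint} holds for $b>0$ by Theorem~\ref{thm:logit}. By Theorem~\ref{thm:est}, $V(b)$ equals \eqref{eq:var}. The function $\mu_1$ lies between the two values of $r$, so $\sigma^2$ is bounded above and away from zero uniformly in $b$. It suffices to show that the smallest norm of a universal bridge is of exact order $b^{-(2k+1)}$.

\emph{Lower bound.} The diagonal Pad\'e approximation of the exponential gives a polynomial $Q$ of degree $k$ with $Q(0)=1$ and $e^sQ(-s)-Q(s)=O(s^{2k+1})$. Put $s=b\,\beta^\top z$, and define
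\[
h(1,z)=Q(-s),\qquad h(0,z)=-e^{\alpha_1}Q(s).
\]
Each monomial in $z$ of degree at most $k$ involves at most $k$ candidates, so $h\in\cH_\cV$. Moreover,
\[
K_th=\frac{e^{\alpha_t+s}Q(-s)-e^{\alpha_1}Q(s)}{1+e^{\alpha_t+s}} .
\]
Hence $\|K_1h\|=O(b^{2k+1})$, while $\Lambda(h)\to(e^{\alpha_0}-e^{\alpha_1})/(1+e^{\alpha_0})\ne0$. Every universal bridge satisfies $\|w\|\,\|K_1h\|\ge|\Lambda(h)|$, which gives the lower bound.

\emph{Upper bound.} Let $\cV'$ be the family of sets that contain at least $k+1$ of the first $2k+1$ candidates. It contains $\cV$, and any two of its members intersect. So \eqref{eq:vote}, computed for $\cV'$, is a universal bridge for $\cV$. For $j>2k+1$ we use a fixed basis, as Section~\ref{s:logit} permits. For $j\le2k+1$ we use the basis
\[
1,\quad e^{b\beta_jx},\quad x^2,\ \dots,\ x^{L_j-1},
\]
with the factor $e^{\alpha_1}$ included in the second function when $j=1$. Its matrix has bounded entries. Its determinant is asymptotic to a nonzero multiple of $b$, because $(e^{b\beta_jx}-1)/b\to\beta_jx$ and the Vandermonde determinant is nonzero. The dual basis is therefore $O(b^{-1})$, and $a^*_\kappa=O(b^{-(2k+1)})$. All other factors in \eqref{eq:vote} stay bounded as $b\to0$. \qed

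\begin{thebibliography}{99}\small
\bibitem{cc} Chen, S. and Cui, Y. (2026). Estimating average treatment effects with projected instrumental variables. arXiv:2611.00705.
\bibitem{ed} Edmonds, J. (1965). Lehman's switching game and a theorem of Tutte and Nash-Williams. \emph{J. Res. Nat. Bur. Standards} 69B, 73--77.
\bibitem{gs} Graf, H. and Sauer, R. (1924). \"Uber dreifache Geradensysteme in der Ebene, welche Dreiecksnetze bilden. \emph{Sitzungsber. Bayer. Akad. Wiss.}, 119--156.
\bibitem{g23} Guo, Z. (2023). Causal inference with invalid instruments: post-selection problems and a solution using searching and sampling. \emph{J. R. Stat. Soc. B} 85, 959--985.
\bibitem{g18} Guo, Z., Kang, H., Cai, T. T. and Small, D. S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. \emph{J. R. Stat. Soc. B} 80, 793--815.
\bibitem{han} Han, C. (2008). Detecting invalid instruments using $L_1$-GMM. \emph{Econom. Lett.} 101, 285--287.
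\bibitem{kb} Kaas, R. and Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. \emph{Statist. Neerlandica} 34, 13--18.
\bibitem{k22} Kang, H., Lee, Y., Cai, T. T. and Small, D. S. (2022). Two robust tools for inference about causal effects with invalid instruments. \emph{Biometrics} 78, 24--34.
\bibitem{k16} Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. \emph{J. Amer. Statist. Assoc.} 111, 132--144.
\bibitem{lp} Leeb, H. and P\"otscher, B. M. (2005). Model selection and inference: facts and fiction. \emph{Econometric Theory} 21, 21--59.
\bibitem{lw} Li, S. and Wang, R. (2026). Semiparametric mediation analysis with separately observed mediator and outcome under unmeasured confounding. arXiv:2606.17232.
\bibitem{mfg} Mei, Z., Fan, Q. and Guo, Z. (2026). Identification and robust inference for multiple treatments with possibly invalid instruments. arXiv:2607.21481.
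\bibitem{mdg} Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. \emph{J. Amer. Statist. Assoc.} 111, 1673--1683.
\bibitem{os} Ostrowski, A. (1946). Sur les relations alg\'ebriques entre les int\'egrales ind\'efinies. \emph{Acta Math.} 78, 315--318.
\bibitem{rg} Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. \emph{Epidemiology} 3, 143--155.
\bibitem{st} Severini, T. A. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. \emph{J. Econometrics} 170, 491--498.
\bibitem{sm} Smolensky, R. (1987). Algebraic methods in the theory of lower bounds for Boolean circuit complexity. \emph{Proc. 19th ACM STOC}, 77--82.
\bibitem{slt} Sun, B., Liu, Z. and Tchetgen Tchetgen, E. J. (2023). Semiparametric efficient G-estimation with invalid instrumental variables. \emph{Biometrika} 110, 953--971.
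\bibitem{vdv} van der Vaart, A. W. (1991). On differentiable functionals. \emph{Ann. Statist.} 19, 178--204.
\bibitem{wh} Whiteley, W. (1988). The union of matroids and the rigidity of frameworks. \emph{SIAM J. Discrete Math.} 1, 237--255.
\end{thebibliography}

\end{document}
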